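\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\ve{{\varepsilon}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{The number of limits needed to solve linear equations with unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider solvable linear equations with closed operators in $\ell^2$ for which the finitely supported sequences form a core. The minimal-norm solution can be computed from the entries of the matrix and of the right-hand side in three successive limits. We prove that two limits do not suffice, even for injective symmetric operators and with randomization. For tridiagonal matrices with off-diagonal entries bounded by $w_n$, one limit suffices if and only if $\sum 1/w_n=\infty$. We also construct a uniquely solvable, degenerate, second-order boundary value problem with smooth complex coefficients which cannot be regularized against errors in one real parameter.\footnote{MSC: 47A52, 65J10, 47B36, 03E15. Key words: unbounded operators, iterative methods, solvability complexity index, regularizability.}
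\end{abstract}

\section{Introduction}\label{S:1}

Let $A$ be a closed, densely defined linear operator in a Hilbert space. Suppose that the equation
\be\label{e1} Au=f \ee
is solvable, and let $y$ be its solution of least norm. Ramm \cite{R} extended a classical fact about bounded operators to this setting.

\setcounter{theorem}{-1}
\begin{theorem}[\cite{R}]\label{T:0}
If $a>0$ and $u_1\perp N(A)$, then the sequence
\be\label{e2} u_{n+1}=a(A^*A+aI)^{-1}u_n+A^*(AA^*+aI)^{-1}f \ee
converges to $y$.
\end{theorem}

It is also shown in \cite{R} that \eqref{e2}, suitably stopped, is stable under errors in $f$. For earlier work on regularization with unbounded operators see \cite{B,G}.

Every step of \eqref{e2} inverts an unbounded operator, so it is itself an infinite computation. Our first question is whether Theorem~\ref{T:0} can be improved so that each step uses finitely many data, and, if not, how many successive limits are needed. Our second question is whether some method is stable under errors in the coefficients of $A$. For bounded operators with errors in the operator norm, Tikhonov's method has this property.

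Let $e_j$ be the standard basis of $\ell^2$, and let $D_0$ be its linear span. By $\Omega$ we denote the class of pairs $(A,f)$ in which $A$ is closed, $D_0$ is a core for $A$, and $f\in R(A)$. Every closed, densely defined operator in a separable infinite-dimensional Hilbert space has this form in a suitable orthonormal basis. The \emph{data} of a pair are the numbers $a_{jk}=(Ae_k,e_j)$ and $f_j=(f,e_j)$. They determine the pair.

An \emph{algorithm} on a class of pairs is a map $\Gamma$ from the class to $\ell^2$ with the following property: for each pair there is a finite set of its data such that $\Gamma$ has the same value on all pairs of the class which share these data. The class is \emph{solvable in $k$ limits} if there are algorithms such that, in norm,
\[ y=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k\dots n_1}(A,f) \]
for every pair in the class. A \emph{randomized algorithm} is a family of algorithms $\Gamma^\omega$, $\omega\in[0,1]$, measurable in $\omega$ for each pair. Probability means Lebesgue measure. Our lower bounds put no restriction on the operations used. Our upper bounds use only arithmetic operations and comparisons.

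The least possible $k$ is the solvability complexity index of Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel \cite{BCHNS}, which is the closest earlier work. They proved that the index of \eqref{e1} is two for bounded invertible operators, and one if the off-diagonal decay of the matrix is also known. Colbrook \cite{C} computes in one limit the resolvent of an unbounded normal operator whose columns have known decay. These results concern well-posed equations. We know of no earlier lower bound above two for \eqref{e1}, or above one for band matrices.

\begin{theorem}\label{T:1}
The class $\Omega$ is solvable in three limits and not in two. Moreover, there is a class $\Omega_1\subset\Omega$ with the following properties.

a) All pairs in $\Omega_1$ have the same $f$ and satisfy $\|y\|\le1$. Each $A$ is injective and symmetric, and its matrix is real, with at most four nonzero entries in each row.

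b) For any randomized algorithms $\Gamma^\omega_{pq}$ on $\Omega_1$ there is a pair in $\Omega_1$ for which the event
\be\label{e3} \lim_{p\to\infty}\lim_{q\to\infty}\Gamma^\omega_{pq}(A,f)=y \ee
has probability zero.
\end{theorem}

Two limits suffice for the operators in $\Omega$ which are bounded or selfadjoint, and also for those which are bounded below (Lemma~\ref{L:1}). So the third limit comes from the combination of unboundedness and ill-posedness treated in \cite{R}.

In Theorem~\ref{T:1} the positions of the nonzero entries are not known in advance. For tridiagonal matrices we find exactly how much unboundedness a convergent process with finite steps can tolerate.

\begin{theorem}\label{T:2}
Let $w_n>0$, and let $\Omega(w)$ consist of the pairs in $\Omega$ whose matrix is tridiagonal, with $|a_{n,n+1}|\le w_n$ and $|a_{n+1,n}|\le w_n$. This class is solvable in two limits. It is solvable in one limit if and only if
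\be\label{e4} \sum_{n=1}^\infty \frac1{w_n}=\infty. \ee
If \eqref{e4} fails, then even the coordinate $y_1$ cannot be found in one limit, already for injective operators with real symmetric matrices and zero diagonal.
\end{theorem}

The next theorem gives a negative answer to the second question.

\begin{theorem}\label{T:3}
There are complex functions $p_0,p_1,q_0,q_1,f\in C^\infty[0,1]$ with the following property. For $\alpha\in\mathbb R$ let $A_\alpha$ be the closure in $L^2(0,1)$ of
\[ L_\alpha u=(p_0+\alpha p_1)u''+(q_0+\alpha q_1)u',\qquad u\in C^\infty[0,1],\quad u(0)=u(1)=0. \]
Then for every $\alpha$ the equation $A_\alpha u=f$ has exactly one solution $y_\alpha$, and for $\frac12\le t\le1$
\be\label{e5}
y_\alpha(t)=\begin{cases}1-t&\text{if $\alpha$ is rational},\\ 0&\text{if $\alpha$ is irrational}.\end{cases}
\ee
\end{theorem}

The leading coefficient of $L_\alpha$ has zeros, so the equation is degenerate.

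The lower bounds and the examples are the new part of this paper. The upper bounds combine standard projection methods \cite[Section 3.3]{EHN} with classical selfadjointness criteria; \eqref{e4} is Carleman's condition. This condition and the description of Jacobi matrices by the masses and lengths of a string can be found in \cite{A}. The Borel hierarchy is used for lower bounds on the index in \cite{CH}, and arrays with infinitely many zero rows are a standard example at its third level \cite[Section 23.A]{K}. The removal of randomness by a majority vote goes back to \cite{dL}.

Section~\ref{S:2} contains the proofs of Theorems~\ref{T:1}--\ref{T:3}. Section~\ref{S:3} deals with noisy coefficients and shows that the order two in Theorem~\ref{T:3} cannot be lowered. Section~\ref{S:4} gives the analog of Theorem~\ref{T:2} for Friedrichs extensions. Section~\ref{S:5} gives an explicit non-regularizable equation whose coefficients are trigonometric polynomials.

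\section{Proofs}\label{S:2}

We use Baire's theorem: a pointwise limit of continuous scalar functions on a complete metric space has a dense set of points of continuity. We fix a smooth function $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

Let $A_{mn}$ be the upper left $m\times n$ block of the matrix, $A_{mn}^\dagger$ its Moore--Penrose inverse, and $f^m=(f_1,\dots,f_m)$. Finite vectors are extended by zeros.

\begin{lemma}\label{L:1}
Let $(A,f)\in\Omega$.

a) One has $y=\lim_k\lim_n\lim_m\,(A_{mn}^*A_{mn}+k^{-1}I)^{-1}A_{mn}^*f^m$.

b) If $D_0$ is also a core for $A^*$, in particular if $A$ is bounded or selfadjoint, then $y=\lim_m\lim_n A_{mn}^\dagger f^m$.

c) If $\|Au\|\ge c\|u\|$ with $c>0$, then $y=\lim_n\lim_m A_{mn}^\dagger f^m$.

For a tridiagonal matrix the innermost limit is attained at $m=n+1$ in a), and at $n=m+1$ in b).
\end{lemma}

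\begin{proof}
Let $P_n$ be the orthogonal projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$.

a) Put $a=1/k$ and $F(u)=\|Au-f\|^2+a\|u\|^2$. The limit in $m$ is the minimizer of $F$ on $H_n$. By \cite[Theorem 3 and Lemma 3]{R}, $F$ has a unique minimizer $u_a$ on $D(A)$, and $u_a\to y$ as $a\to0$. We have
\[ F(u)=F(u_a)+\|A(u-u_a)\|^2+a\|u-u_a\|^2. \]
Since $D_0$ is a core, the minimizers on $H_n$ converge to $u_a$.

b) The operator $Mu=((u,A^*e_j))_{j\le m}$ is bounded, and $My=f^m$. The $m\times m$ matrices $MP_nM^*$ increase to $MM^*$, so they have the same rank as $MM^*$ for large $n$. Hence
\[ A_{mn}^\dagger f^m=P_nM^*(MP_nM^*)^\dagger f^m\to M^*(MM^*)^\dagger My. \]
This limit is the projection of $y$ onto $A^*H_m$. The union of these subspaces is dense in $\overline{R(A^*)}=N(A)^\perp$, which contains $y$.

c) The limit in $m$ minimizes $\|Au-f\|$ on $H_n$. The minimum tends to zero because $D_0$ is a core, and $c\|u-y\|\le\|Au-f\|$.

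In the tridiagonal case the remaining rows in a), and the remaining columns in b), are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:2}]
Two limits suffice by Lemma~\ref{L:1}a). Assume \eqref{e4}, and put
\be\label{e6} \phi_n=\max\Big(0,\,1-\ve\sum_{j<n}w_j^{-1}\Big). \ee
This sequence is finitely supported and tends to $1$ pointwise as $\ve\to0$. The operator $A^*$ acts by the conjugate transposed matrix, whose commutator with multiplication by $\phi$ has norm at most $2\ve$. So $\phi h\to h$ and $A^*(\phi h)\to A^*h$ for every $h\in D(A^*)$. Thus $D_0$ is a core for $A^*$, and one limit suffices by Lemma~\ref{L:1}b).

Now let \eqref{e4} fail. The numbers $\tau_n=w_{n-1}^{-1}+w_n^{-1}$, with $w_0^{-1}:=0$, are summable. For $x\in\{0,1\}^{\mathbb N}$ with $x_1=1$ put
\[ m_k=\tau_{2k-1}+1-x_k,\qquad l_k=\tau_{2k}+4^k|x_{k+1}-x_k|. \]
Let $A$ be the closure of the symmetric tridiagonal matrix with zero diagonal and
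\[ a_{2k-1,2k}=-(m_kl_k)^{-1/2},\qquad a_{2k,2k+1}=(l_km_{k+1})^{-1/2}. \]
Then $|a_{n,n+1}|\le(\tau_n\tau_{n+1})^{-1/2}\le w_n$. Writing $u_{2k-1}=\sqrt{m_k}\,z_k$, we get
\be\label{e7} (Au)_{2k}=l_k^{-1/2}(z_{k+1}-z_k). \ee
The odd rows involve only the even coordinates. If $Au=0$, then the even coordinates vanish one after another, and $z$ is constant. Define
\[ f_{2k-1}=0,\qquad f_{2k}=l_k^{-1/2}(x_{k+1}-x_k), \]
so that $|f_{2k}|\le2^{-k}$. We look for a solution with zero even coordinates.

Suppose that $x_k=1$ for all large $k$. Then $z_k=x_k-1$ gives a solution in $D_0$. Also $\sum l_k<\infty$, and \eqref{e7} gives
\[ |z_1|\le\Big(\sum l_k\Big)^{1/2}\|Au\| \]
on $D_0$, hence on $D(A)$. So $A$ is injective, and $y_1=0$.

Suppose that $x_k=0$ for infinitely many $k$. Then $\sum m_k=\infty$, so a nonzero constant $z$ does not give an element of $\ell^2$, and $A$ is injective. The choice $z=x$ gives a vector $u$ with $\|u\|^2\le\sum\tau_n$. If we truncate $z$ at an index $k$ with $x_k=0$, we get an element of $D_0$ whose image is a truncation of $f$. Hence $u\in D(A)$, $Au=f$, and $y_1=\sqrt{\tau_1}$.

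Both kinds of sequences are dense in the product topology, so $y_1$ is a nowhere continuous function of $x$. Each datum depends on finitely many $x_k$, so every algorithm is a locally constant function of $x$. By Baire's theorem, $y_1$ cannot be found in one limit.
\end{proof}

For Theorem~\ref{T:1} we need a diagonal argument. Fix a countable set, whose elements $\nu$ we call \emph{chains}. Let $X$ be the space of arrays $x=(x_{\nu kl})$ of zeros and ones, where $k\ge0$ and $l\ge1$, with the product topology. Given $x$, call $(\nu,k)$ \emph{blank} if $x_{\nu kl}=0$ for all $l$. Call $\nu$ \emph{free} if $(\nu,k)$ is blank for infinitely many $k$.

\begin{lemma}\label{L:2}
For any $F_{\sigma\delta}$ sets $Y_\nu\subset X$ there is an $x\in X$ such that, for every $\nu$, the chain $\nu$ is free if and only if $x\in Y_\nu$.
\end{lemma}

\begin{proof}
An open subset of $X$ is a countable disjoint union of cylinders. Hence a difference of closed sets, and therefore any $F_\sigma$ set, is a countable disjoint union of closed sets. Write $Y_\nu$ as the intersection of a decreasing sequence of $F_\sigma$ sets. Decompose each of them in this way, and list all the pieces in one sequence $F_{\nu0},F_{\nu1},\dots$, allowing empty sets and repetitions. A point lies in $Y_\nu$ exactly when it lies in $F_{\nu k}$ for infinitely many $k$.

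Enumerate the triples $(\nu,k,l)$, and define the entries of $x$ in this order. At step $r$, let $Z_r$ be the cylinder determined by the entries already defined. If the current triple is $(\nu,k,l)$, put $x_{\nu kl}=1$ when $Z_r\cap F_{\nu k}=\emptyset$, and $x_{\nu kl}=0$ otherwise.

The sets $Z_r$ form a decreasing base of neighborhoods of the resulting point $x$. Each $(\nu,k)$ is visited infinitely often, and $F_{\nu k}$ is closed. So $(\nu,k)$ is blank if and only if $x\in F_{\nu k}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
Three limits suffice by Lemma~\ref{L:1}a). It remains to construct $\Omega_1$, since b) includes deterministic algorithms.

\emph{Step 1. A system of equations.} Take as chains the triples $(i,n,+)$ and $(i,n,-)$, where $i,n\ge1$. Let $X_0$ be the set of $x\in X$ such that for each $(i,n)$ exactly one of the two chains $(i,n,\pm)$ is free, and for each $i$ the chain $(i,n,+)$ is free for at most one $n$. Put $\chi_i(x)=1$ if such an $n$ exists, and $\chi_i(x)=0$ otherwise.

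Let $x\in X_0$. For a finitely supported $u=(u_{\nu k})$ write $z_{\nu k}=2^ku_{\nu k}$, and define $Cu$ by three groups of rows:
\begin{align}
(Cu)_{\nu k0}&=z_{\nu k}-z_{\nu,k+1},\label{e8}\\
(Cu)_{\nu kl}&=\xi_{\nu kl}\,2^k(z_{\nu k}-z_{\nu,k+1}),\qquad l\ge1,\label{e9}\\
(Cu)_{in}&=4^{-n}u_{(i,n,+),0}+u_{(i,n,-),0}.\label{e10}
\end{align}
Here $\xi_{\nu kl}=1$ if $l$ is the least index with $x_{\nu kl}=1$, and $\xi_{\nu kl}=0$ otherwise. The matrix $C$ has at most two nonzero entries in each row and at most four in each column. So it is closable, and its closure $\overline C$ also acts by \eqref{e8}--\eqref{e10}. Let $h$ have the components $h_{in}=2^{-i}4^{-n}$ in the rows \eqref{e10}, and zero in the other rows.

The rows \eqref{e8}, \eqref{e9} of a chain $\nu$ contribute to $\|Cu\|^2$ the amount
\[ S_\nu(u)=\sum_k\rho_{\nu k}|z_{\nu k}-z_{\nu,k+1}|^2, \]
where $\rho_{\nu k}=1$ if $(\nu,k)$ is blank, and $\rho_{\nu k}=1+4^k$ otherwise. If $\nu$ is not free, then $\sum_k\rho_{\nu k}^{-1}<\infty$, and the Cauchy inequality gives
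\be\label{e11} |u_{\nu0}|^2\le\Big(\sum_k\rho_{\nu k}^{-1}\Big)\|\overline Cu\|^2 \ee
for finitely supported $u$, hence for all $u\in D(\overline C)$.

Let $v_\nu$ be the vector with components $2^{-k}$ on the chain $\nu$ and zero elsewhere. Thus $\|v_\nu\|^2=4/3$. If $\nu$ is free, choose blank indices $r\le k_1<\dots<k_r$, and define $u^r$, supported on this chain, by
\[ z_{\nu k}=1-r^{-1}\#\{j:k_j<k\}. \]
Then $u^r$ is finitely supported, $u^r_{\nu0}=1$, $S_\nu(u^r)=1/r$, and $u^r\to v_\nu$. So $v_\nu\in D(\overline C)$, and $\overline Cv_\nu$ vanishes outside the rows \eqref{e10}.

If $\overline Cu=0$, then $u=\sum u_{\nu0}v_\nu$ by \eqref{e8}. The coefficients of the chains which are not free vanish by \eqref{e11}. The others then vanish by \eqref{e10}. So $\overline C$ is injective. Define
\[ \eta=\sum_{i,n}\eta_{in},\qquad
\eta_{in}=\begin{cases}2^{-i}v_{(i,n,+)}&\text{if $(i,n,+)$ is free},\\ 2^{-i}4^{-n}v_{(i,n,-)}&\text{if $(i,n,-)$ is free}.\end{cases} \]
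The terms are orthogonal, and $\|\eta\|^2\le\frac43\sum_i4^{-i}(1+\frac1{15})<1$. The images of the partial sums converge to $h$. Hence $\eta\in D(\overline C)$ and $\overline C\eta=h$.

\emph{Step 2. The class $\Omega_1$.} Let $A_x$ be the closure of the symmetric operator
\[ (u,s)\mapsto(C^{\mathsf T}s,\ Cu+s), \]
defined on finitely supported vectors, and put $f=(0,h)$. A fixed enumeration of the coordinates identifies the space with $\ell^2$. The vector $y=(\eta,0)$ solves $A_xy=f$.

Suppose that finitely supported vectors $(u^r,s^r)$ converge to $(u,s)$ and that their images converge to zero. Then $Cu^r\to-s$, and
\[ \|s\|^2=-\lim(Cu^r,s^r)=-\lim(u^r,C^{\mathsf T}s^r)=0. \]
So $\overline Cu=0$ and $u=0$. Thus $A_x$ is injective, and $\Omega_1=\{(A_x,f):x\in X_0\}$ satisfies a).

Let $\Pi_i$ be the projection onto the coordinates $u_{\nu k}$ of all the chains with first index $i$. The number $4^i\|\Pi_iy\|^2$ equals $4/45$ if $\chi_i(x)=0$, and is at least $4/3$ if $\chi_i(x)=1$. Therefore
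\be\label{e12} \theta(2^i\|\Pi_iy\|)=\chi_i(x). \ee

\emph{Step 3. Proof of b).} Let $J_1,J_2,\dots$ be all the nondegenerate subintervals of $[0,1]$ with rational endpoints. Put
\[ g_{ipq}(x)=\frac1{|J_i|}\int_{J_i}\theta\big(2^i\|\Pi_i\Gamma^\omega_{pq}(A_x,f)\|\big)\,d\omega. \]
Each datum depends on finitely many entries of $x$. So for fixed $\omega$ the integrand is locally constant on $X_0$, and $g_{ipq}$ is continuous by dominated convergence. Consequently the set
\[ E_i=\bigcup_{p_0}\ \bigcap_{p\ge p_0}\ \bigcap_{q_0}\ \bigcup_{q\ge q_0}\{x\in X_0:g_{ipq}(x)<\tfrac12\} \]
has the form $X_0\cap\bigcup_nG_{in}$, where the $G_{in}$ are $G_\delta$ subsets of $X$. The sets
\[ Y_{(i,n,+)}=G_{in}\setminus\bigcup_{m<n}G_{im},\qquad Y_{(i,n,-)}=X\setminus Y_{(i,n,+)} \]
are of type $F_{\sigma\delta}$, because this class contains the $F_\sigma$ and $G_\delta$ sets and is closed under finite unions and intersections. Let $x$ be given by Lemma~\ref{L:2}. The sets $Y_{(i,n,\pm)}$ are complementary, and for fixed $i$ the sets $Y_{(i,n,+)}$ are disjoint. So $x\in X_0$, and
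\be\label{e13} \chi_i(x)=1\iff x\in E_i\qquad\text{for every }i. \ee

Suppose that \eqref{e3} holds for $(A_x,f)$ on a set of positive measure. By the Lebesgue density theorem, this set fills at least two thirds of some $J_i$. We apply \eqref{e12} and Fatou's lemma. If $\chi_i(x)=1$, then $\liminf_p\liminf_qg_{ipq}(x)\ge\frac23$, so $x\notin E_i$. If $\chi_i(x)=0$, then $\limsup_p\limsup_qg_{ipq}(x)\le\frac13$, so $x\in E_i$. Both cases contradict \eqref{e13}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:3}]
\emph{Step 1. The coefficients.} Let $r_1,r_2,\dots$ list the rational numbers without repetition. In $(2^{-j-1},2^{-j})$, $j\ge1$, choose disjoint closed intervals $K_j,B_j,C_j$, in this order from left to right. Let $b_j,c_j$ be the midpoints of $B_j,C_j$. Choose real smooth functions $\lambda_j,V_j$, supported in $B_j,C_j$ and equal to $1$ near $b_j,c_j$ respectively.

Choose real $\beta,\gamma\in C^\infty(0,1]$, equal to $1$ on $[\frac12,1]$, whose zeros are exactly the points $b_j$ and the points $c_j$ respectively. We require $\beta=\pm(t-b_j)$ near $b_j$, and $\gamma=\pm(t-c_j)$ near $c_j$, with signs alternating in $j$. Put
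\[ \beta_\alpha=\beta+i\sum_j(\alpha-r_j)\lambda_j,\qquad \gamma_\alpha=\gamma+i\sum_j(\alpha-r_j)V_j. \]
For irrational $\alpha$ these functions have no zeros. For $\alpha=r_j$ each has one zero, at $b_j$ and $c_j$ respectively, and the zero is simple.

For $\alpha\ne r_j$ let $\Psi_j(t)=\int_t^1V_j\gamma_\alpha^{-1}\,ds$, the integrand being zero outside $C_j$. We claim that $\|\Psi_j\|\le M_j$, where $M_j>0$ does not depend on $\alpha$. Away from $c_j$ the integrand is bounded by $|V_j/\gamma|$. Near $c_j$ we use the estimate
\[ \Big|\int_t^d\frac{ds}{\pm s+i\ve}\Big|\le\pi+\log\frac d{|t|},\qquad 0<|t|\le d,\quad\ve\in\mathbb R\setminus\{0\}. \]
Its right-hand side is square integrable, which proves the claim.

Choose a positive $G\in C^\infty(0,1]$ such that
\[ G=1\text{ on }[\tfrac12,1],\qquad G=2^jM_j\text{ on }C_j,\qquad G=|K_j|^{3/2}/|\gamma|\text{ on }K_j. \]
Define
\be\label{e14} L_\alpha u=W\beta_\alpha(G\gamma_\alpha u')',\qquad f=\sum_jf_j,\qquad f_j=W\beta V_j', \ee
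with a positive $W\in C^\infty(0,1]$ chosen below. We call $G\gamma_\alpha u'$ the \emph{flux} of $u$.

The supports of the $\lambda_j$ do not meet those of the $V_k$, so $L_\alpha$ is affine in $\alpha$. Each of the five functions $p_0,p_1,q_0,q_1,f$ has the form $Wh$, where $h\in C^\infty(0,1]$ does not depend on $W$. Take a smooth, locally finite partition of unity $\varphi_k$ on $(0,1]$ with compact supports. Put $W=\sum\ve_k\varphi_k$, where $\ve_k>0$ and $\ve_k\|\varphi_kh\|_{C^k}\le2^{-k}$ for all five $h$. Then the five functions belong to $C^\infty[0,1]$ and vanish to infinite order at $0$. The operator $L_\alpha$ is continuous on distributions, so it is closable.

\emph{Step 2. Existence.} Every $u\in C^\infty[0,1]$ with $u(1)=0$ belongs to $D(A_\alpha)$, and $A_\alpha u=L_\alpha u$. Indeed, $\theta(t/\ve)u\to u$ in the graph norm, because the coefficients vanish to infinite order at $0$.

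For $\alpha\ne r_j$ put $\psi_j=-\Psi_j/(2^jM_j)$. This function is smooth on $[0,1]$, vanishes on $[\frac12,1]$, and has flux $V_j$. So $A_\alpha\psi_j=f_j$, and $\|\psi_j\|\le2^{-j}$.

For $\alpha=r_j$ and small $\ve>0$ put
\[ \psi_j^\ve(t)=-\int_t^1\frac{V_j(s)-\theta((s-b_j)/\ve)}{G(s)\gamma_\alpha(s)}\,ds. \]
The numerator vanishes on $(0,b_j]$ and near $c_j$, so $\psi_j^\ve\in C^\infty[0,1]$. As $\ve\to0$, these functions converge uniformly to a function $\psi_j$ which equals $1-t$ on $[\frac12,1]$. Moreover,
\[ L_\alpha\psi_j^\ve=f_j-\ve^{-1}W\beta_\alpha\,\theta'((t-b_j)/\ve). \]
Since $\beta_\alpha(b_j)=0$, the last term has norm $O(\sqrt\ve)$. So $\psi_j\in D(A_\alpha)$ and $A_\alpha\psi_j=f_j$ in this case too.

For every $\alpha$ the series $y_\alpha=\sum\psi_j$ and $\sum f_j$ converge in $L^2$. Hence $A_\alpha y_\alpha=f$, and \eqref{e5} holds.

\emph{Step 3. Uniqueness.} Let $u_n\in C^\infty[0,1]$ vanish at both ends, and let $u_n\to u$ and $L_\alpha u_n\to0$ in $L^2$. Then $L_\alpha u=0$ in the sense of distributions on $(0,1)$. Put $b=1$ if $\alpha$ is irrational, and $b=b_j$ if $\alpha=r_j$.

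The equation is nondegenerate on $(0,b)$, so $u$ is smooth there and has a constant flux $U$. For all large $k$, the function $u$ is linear on $K_k$, with slope of modulus $|U|\,|K_k|^{-3/2}$. Thus $\int_{K_k}|u|^2\ge|U|^2/12$. Since $u\in L^2$, we get $U=0$. So $u$ equals a constant $\kappa$ on $(0,b)$.

Let $\alpha$ be irrational. On $[\frac12,1]$ we have $L_\alpha u_n=Wu_n''$, so $u_n\to u$ in $H^2(\frac12,1)$. Hence $\kappa=u(1)=0$.

Let $\alpha=r_j$, and fix $b'\in(b_j,c_j)$. The fluxes $U_n$ of $u_n$ satisfy $U_n(c_j)=0$, and $U_n'\to0$ in $L^2(b',1)$. So $|U_n(t)|\le o(1)|t-c_j|^{1/2}$, and therefore $|u_n'(t)|\le o(1)|t-c_j|^{-1/2}$, uniformly on $[b',1]$. Since $u_n(1)=0$ and $b'$ is arbitrary, $u=0$ on $(b_j,1)$. Thus $u'=-\kappa\delta_b$, where $\delta_b$ is the Dirac mass at $b$. Write $L_\alpha u=pu''+qu'$. By \eqref{e14}, $p(b)=q(b)=0$ and $p'(b)\ne0$. Hence $0=L_\alpha u=\kappa p'(b)\delta_b$, and $\kappa=0$.
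\end{proof}

\section{Stable solution of (1) with noisy coefficients}\label{S:3}

Call a map $\Phi$ from $\mathbb R$ to a normed space \emph{regularizable} on an open interval $J$ if there are maps $R_\delta$, not necessarily continuous, such that
\[ \lim_{\delta\to0}\ \sup_{|\alpha'-\alpha|\le\delta}\|R_\delta(\alpha')-\Phi(\alpha)\|=0\qquad\text{for every }\alpha\in J. \]
The next lemma is a special case of a result of Vinokurov \cite{V}.

\begin{lemma}\label{L:3}
A scalar function which is regularizable on $J$ has a point of continuity in $J$.
\end{lemma}

\begin{proof}
The piecewise linear interpolants of $R_{1/n}$ at the nodes $k/n$ converge to $\Phi$ pointwise on $J$. Apply Baire's theorem on a closed subinterval.
\end{proof}

\begin{corollary}\label{C:1}
In Theorem~\ref{T:3}, neither $\alpha\mapsto y_\alpha$ nor $\alpha\mapsto\int_{1/2}^1y_\alpha\,dt$ is regularizable on any interval.
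\end{corollary}

Indeed, by \eqref{e5} the integral is one eighth of the Dirichlet function. Note that $f$ is known exactly here, and that the error in the coefficients is $O(\delta)$ in every $C^k$ norm.

This cannot happen for equations of first order. Let $Lu=pu'+qu$ with $p,q\in C^\infty[0,1]$. Define $A$ by closure as in Theorem~\ref{T:3}, and let $f\in R(A)$. Suppose that $p,q,f$ are known with error at most $\delta$ in $C^1$, $C$ and $L^2$ respectively. We show how to recover $y$.

The adjoint acts by $L^+h=-(\bar ph)'+\bar qh$, and its domain contains $C^\infty[0,1]$. Friedrichs' lemma \cite{F} states that on the line, for smooth compactly supported coefficients, the commutator of a first-order operator with a mollifier tends to zero strongly in $L^2$. Given $h\in D(A^*)$, split it by a smooth partition of unity into two parts, each vanishing near one endpoint. Mollify each part with a one-sided kernel which does not reach across the other endpoint. By the lemma, the resulting functions converge to $h$ in the graph norm. So $C^\infty[0,1]$, and hence the set of polynomials, is a core for $A^*$.

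Consequently \eqref{e1} is equivalent to the system
\[ (u,L^+h_k)=(f,h_k),\qquad h_k=2^{-k}t^k,\quad k\ge0. \]
This is an equation $Ku=g$ with a bounded operator $K:L^2\to\ell^2$. The noisy data give $K_\delta$ and $g_\delta$ with errors $O(\delta)$ in norm. The minimizer $u_\delta$ of Tikhonov's functional with parameter $\delta$ satisfies
\[ \|K_\delta u_\delta-g_\delta\|^2+\delta\|u_\delta\|^2\le O(\delta^2)+\delta\|y\|^2. \]
So $\limsup\|u_\delta\|\le\|y\|$ and $Ku_\delta\to g$. Every weak limit point of $u_\delta$ is therefore $y$, and $u_\delta\to y$ in norm.

\section{Equation (1) with a nonnegative selfadjoint operator}\label{S:4}

A separate process for selfadjoint operators is given in \cite[Theorem 4]{R}. Such operators are often specified by a quadratic form. Let $\Omega_F(w)$ be the class of pairs $(A,f)$ in which $f\in R(A)$ and $A$ is the Friedrichs extension of a tridiagonal matrix $T$, nonnegative on $D_0$, with $|a_{n,n+1}|\le w_n$. Here $D_0$ is a core for the form, but need not be a core for $A$. The data still determine the pair, and algorithms are defined as before.

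\begin{theorem}\label{T:4}
Let $w_n>0$. The class $\Omega_F(w)$ is solvable in two limits. It is solvable in one limit if and only if $\sum w_n^{-1/2}=\infty$. If the series converges, then $y_1$ cannot be found in one limit, already for injective operators.
\end{theorem}

\begin{proof}
The Ritz approximations $(A_{nn}+aI)^{-1}f^n$ converge to $(A+aI)^{-1}f$, which tends to $y$ as $a\to0$ by the spectral theorem. So two limits suffice.

Let the series diverge. Define $\phi$ by \eqref{e6} with $w_j^{-1/2}$ in place of $w_j^{-1}$. If $h\in\ell^2$ and $Th+h=0$ entrywise, then
\[ \|\phi h\|^2\le((T+I)\phi h,\phi h)
=-\frac12\sum_{j,k}a_{jk}h_k\bar h_j(\phi_j-\phi_k)^2\le\ve^2\|h\|^2. \]
Letting $\ve\to0$ gives $h=0$. So $T$ is essentially selfadjoint on $D_0$, and one limit suffices by Lemma~\ref{L:1}b).

Let the series converge. Put $\tau_k=w_{k-1}^{-1/2}+w_k^{-1/2}$, with $w_0^{-1/2}:=0$. For $x\in\{0,1\}^{\mathbb N}$ with $x_1=1$ let
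\[ m_k=\tau_k+1-x_k,\qquad l_k=\tau_k+2^k(1+w_k^{1/4})|x_{k+1}-x_k|. \]
Write $u_k=\sqrt{m_k}\,z_k$, and let $T$ be the matrix of the form $Q(u)=\sum l_k^{-1}|z_{k+1}-z_k|^2$. Thus
\[ (Tu)_k=m_k^{-1/2}(s_{k-1}-s_k),\qquad s_k=l_k^{-1}(z_{k+1}-z_k),\quad s_0=0. \]
Each of $l_k,m_k,m_{k+1}$ is at least $w_k^{-1/2}$. So $|a_{k,k+1}|=l_k^{-1}(m_km_{k+1})^{-1/2}\le w_k$. Let $u\in\ell^2$ correspond to $z=x$, and put $f=Tu$. Then $|f_k|\le3\cdot2^{-k}$ and $Q(u)\le1$.

If $x_k=1$ for all large $k$, then $z=x-1$ gives a solution in $D_0$. Elements of $N(A)$ have constant $z$, and the inequality $|z_1|^2\le(\sum l_k)Q$ extends from $D_0$ to the form domain. So $A$ is injective, and $y_1=0$.

Otherwise $\sum m_k=\infty$, and $A$ is again injective. The truncations of $u$ at the zeros of $x$ converge to $u$ in the form norm. Since also $Tu\in\ell^2$, we have $u\in D(A)$. Hence $y=u$ and $y_1=\sqrt{\tau_1}$.

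Each datum depends on finitely many $x_k$, and Baire's theorem applies as in the proof of Theorem~\ref{T:2}.
\end{proof}

\section{An explicit example}\label{S:5}

The coefficients in Theorem~\ref{T:3} come from an infinite construction. If one allows two variables, order four and nontrivial null spaces, a closed formula is available. On the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ put
\[ g=\sin t_1+i\sin t_2,\qquad \Lambda=\partial_1+i\partial_2+\tfrac12,\qquad u_0=e^{it_1}. \]
For $\alpha\in\mathbb R$ let $A_\alpha$ be the closure in $L^2(\mathbb T^2)$ of
\[ u\mapsto\Delta(\partial_1+\alpha\partial_2)(g\Lambda u),\qquad u\in C^\infty(\mathbb T^2). \]

\begin{theorem}\label{T:5}
Let $y_\alpha$ be the minimal-norm solution of $A_\alpha u=A_\alpha u_0$. Then $y_\alpha=u_0$ for every quadratic irrational $\alpha$. There is a $v\in L^2(\mathbb T^2)$ such that $(u_0,v)\ne0$ and $(y_\alpha,v)=0$ for every rational $\alpha$. Consequently $\alpha\mapsto y_\alpha$ is not regularizable on any interval.
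\end{theorem}

\begin{proof}
The symbol of $\Lambda$ is $ik_1-k_2+\frac12$, so $\Lambda$ is an isomorphism from $H^s$ onto $H^{s-1}$ for every $s$. The function $g$ has four nondegenerate zeros, the points of $\{0,\pi\}^2$. Hence $1/g\in L^{3/2}\subset H^{-1}$, and $v=\Lambda^{-1}(1/g)$ belongs to $L^2$. By parity,
\[ \int\frac{e^{-it_1}}g\,dt=-i\int\frac{\sin^2t_1}{|g|^2}\,dt\ne0. \]
So $(u_0,v)\ne0$.

Let $\alpha=m/n$ with integers $m$ and $n\ne0$. The function
\[ U_\ve=\theta\big(\ve^{-1}\sin^2(mt_1-nt_2)\big) \]
vanishes near the zeros of $g$ and is annihilated by $\partial_1+\alpha\partial_2$. So $\Lambda^{-1}(U_\ve/g)$ is a smooth element of $N(A_\alpha)$. Since $U_\ve/g\to1/g$ in $L^{3/2}$, we get $v\in N(A_\alpha)$. Hence $(y_\alpha,v)=0$.

Let $\alpha$ be a quadratic irrational. Then $|k_1+\alpha k_2|\ge c/|k|$ for $k\in\mathbb Z^2\setminus\{0\}$, with some $c>0$. It follows that
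\[ \sum_{k\ne0}|k|^{-4}|k_1+\alpha k_2|^{-2}<\infty. \]
Indeed, the terms with $|k_1+\alpha k_2|\ge1$ are at most $|k|^{-4}$. The other terms have $k_2\ne0$, there are at most two for each $k_2$, and each is at most $c^{-2}k_2^{-2}$.

For smooth $u$ the function $U=g\Lambda u$ vanishes at the origin. So its Fourier coefficients satisfy $|\hat U(0)|\le\sum_{k\ne0}|\hat U(k)|$, and the Cauchy inequality gives
\[ \max|U|\le2\sum_{k\ne0}|\hat U(k)|\le C_\alpha\|A_\alpha u\|. \]
Passing to the closure, we find that $g\Lambda u=0$ for every $u\in N(A_\alpha)$. Then $\Lambda u$ is an element of $H^{-1}(\mathbb T^2)$ supported at four points. No nonzero combination of Dirac masses and their derivatives belongs to this space, so $u=0$. Thus $A_\alpha$ is injective, and $y_\alpha=u_0$.

The function $\alpha\mapsto(y_\alpha,v)$ takes two different constant values on two dense sets. Lemma~\ref{L:3} gives the last assertion.
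\end{proof}

\end{document}
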